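\documentclass[final,leqno]{siamltex}
\usepackage{amsmath,amssymb}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Sp}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{On the critical block size of the alternating randomized block Kaczmarz method for spline fitting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The known convergence bounds for block Kaczmarz methods in B-spline surface fitting deteriorate exponentially with the spline order $k$. We determine how many consecutive control points a block must contain to remove this dependence. There is a sharp threshold at $L_k=(4/\pi^2)\,k\log k$. With blocks longer than $(1+\eps)L_k$, and data that resolve the spline space, the alternating randomized block Kaczmarz method converges at a rate independent of the order and of the knots. With blocks shorter than $(1-\eps)L_k$, it can need $\exp(ck^{\eps})$ sweeps, already for equispaced knots. The same threshold decides whether every spline space has a well-conditioned basis with supports of a given length. The proof identifies splines isometrically with rational functions and gives the sharp decay rate of correlations between knots, uniformly over all knot sequences.
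\end{abstract}

\section{Introduction}
A tensor-product B-spline surface is fitted to gridded data by solving
\begin{equation}\label{eq:ls}
\min_{X\in\R^{n\times p}}\|AXB-F\|_F ,
\end{equation}
where $A\in\R^{m\times n}$ and $B^T\in\R^{q\times p}$ are collocation matrices, $F$ holds the data, and $X$ holds the control coefficients. Row-action methods for matrix equations of this form include the global block method of Niu and Zheng \cite{NZ}, the alternating methods of Xing, Bao and Li \cite{XBL}, and the \emph{alternating randomized block Kaczmarz} (ARBK) method of Wu, Zhou and Tian \cite{WZT}. The last paper leaves open how the block sizes should be chosen.

For splines, the difficulty lies in the order $k$ (the degree plus one). The progress per step guaranteed in \cite{NT,WZT} is proportional to $\sigma_{\min}^2(A)$, which is exponentially small in $k$. One hopes that long enough blocks remove this factor. This is a question about how local a spline space is, and the following is known about it.
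\begin{itemize}
\item[$\diamond$] \emph{Arbitrary knots.} The normalized B-spline basis has a condition number bounded independently of the knots \cite{dB}, and at most $k2^k$ \cite{SS}. The inverse Gram matrix therefore decays geometrically \cite{DMS}, but this argument gives a decay length exponential in $k$. The finer estimates of \cite{PS,Sh} concern a fixed order.
\item[$\diamond$] \emph{Regular meshes.} The exponential loss is well documented in isogeometric analysis \cite{DGMSS}. Overlapping Schwarz methods whose overlap grows with the degree are observed to counteract it \cite{BCPS,RRG}.
\item[$\diamond$] \emph{Degree-independent estimates.} Such estimates are known for the approximation error of global spline projectors \cite{SMS}. They do not give local decompositions.
\end{itemize}
We know of no earlier proof that a block size polynomial in $k$ suffices for arbitrary knots, and of no determination of the necessary size even for equispaced knots.

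This work settles both questions. Put
\[
L_k=\frac{4}{\pi^2}\,k\log k .
\]
Let $\gamma_\tau$ be the smallest eigenvalue of the sum of the orthogonal projectors onto all blocks of $\tau$ consecutive B-splines. This number governs the convergence of ARBK. We prove that, as $k\to\infty$ and uniformly in $\tau$,
\begin{equation}\label{eq:main}
\inf_{\text{all knot sequences}}\gamma_\tau=\max\{\tau-L_k,\,0\}+o(L_k),
\end{equation}
and that equispaced knots are asymptotically the worst. Below the threshold, $\gamma_\tau$ can be smaller than every power of $1/k$. In particular, no block size proportional to the degree is sufficient.

The result also has a form that does not mention iterations. For large $k$, every spline space of order $k$ has an almost orthonormal basis whose members each involve about $(1+\eps)L_k$ consecutive B-splines. If only $(1-\eps)L_k$ are allowed, then every basis on a long equispaced knot sequence has condition number at least $\exp(ck^\eps)$.

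The main step is a decay estimate, Theorem \ref{thm:decay}. We identify the spline space with a weighted Bergman space of rational functions, and then combine total positivity, H\"ormander's $\bar\partial$-estimate, an obstacle problem, and the length--area method of Ahlfors \cite{Ah}. The guiding picture comes from the study of Bergman kernels outside the contact set of an obstacle problem \cite{AC,AHM,HW}. Those works treat fixed weights, whereas we need bounds that hold for all knot sequences at once.

Section \ref{sec:method} sets up the method and its blocks. Section \ref{sec:conv} proves convergence above the threshold, Section \ref{sec:sharp} proves that the threshold is sharp, and Section \ref{sec:concl} concludes.

Throughout, $M^\dag$ is the Moore--Penrose inverse, and $M_{U,:}$ and $M_{:,V}$ are row and column submatrices. For functions on $\R$, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\R)$. We write $z=x+\ii y$ and $\partial=\frac12(\partial_x-\ii\partial_y)$. The symbol $\preceq$ denotes the order of symmetric operators, $v\otimes v$ is the operator $s\mapsto\langle s,v\rangle v$, and logarithms are natural.

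\section{The ARBK method for spline fitting}\label{sec:method}

\subsection{The fitting problem}
Let $k\ge2$ and $t_1\le\dots\le t_{n+k}$, with $t_j<t_{j+k}$. Let $N_1,\dots,N_n$ be the B-splines of order $k$ on these knots, and let $\Sp$ be their span. For data sites $x_i$ and weights $\omega_i>0$, put $A_{ij}=\sqrt{\omega_i}\,N_j(x_i)$. We assume that the data resolve the space, in the sense that
\begin{equation}\label{eq:mz}
c_1\|s\|^2\le\sum_i\omega_i s(x_i)^2\le c_2\|s\|^2\quad(s\in\Sp),\qquad c_2/c_1\le\chi ,
\end{equation}
with $c_1>0$. Gauss rules with $k$ nodes per knot interval give $\chi=1$. Riemann-sum weights give $\chi\to1$ as the sites become dense. The matrix $B^T$ is formed in the same way from a second knot sequence, with the same $k$ and $\chi$.

\subsection{The iteration}
Measured data do not satisfy $AXB=F$ exactly. However, if $X^*$ solves \eqref{eq:ls}, then the matrix of fitted values $Z^*=AX^*B$ is the minimum-norm solution of the consistent equation
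\[
A^TZB^T=C,\qquad C=A^TFB^T .
\]
We apply the ARBK iteration of \cite{WZT} to this equation. Blocks are thus sets of control points, as in the column steps of \cite{NZZ}, rather than sets of data sites. Starting from $Y^{(0)}=0$ and $Z^{(0)}=0$, each step selects index sets $U$ and $V$ and computes
\begin{equation}\label{eq:arbk}
\begin{aligned}
Y^{(\nu+1)}&=Y^{(\nu)}+(A_{:,U}^T)^\dag\big(C_{U,:}-A_{:,U}^TY^{(\nu)}\big),\\
Z^{(\nu+1)}&=Z^{(\nu)}+\big(Y^{(\nu+1)}_{:,V}-Z^{(\nu)}B_{V,:}^T\big)(B_{V,:}^T)^\dag .
\end{aligned}
\end{equation}
Only $n\times p$ matrices need be stored. Indeed $Y=A\widehat Y$ and $Z=AXB$, and with the banded matrices $G_A=A^TA$ and $G_B=BB^T$ the step reads
\begin{align*}
\widehat Y_{U,:}&\leftarrow\widehat Y_{U,:}+((G_A)_{U,U})^{-1}(C-G_A\widehat Y)_{U,:},\\
X_{:,V}&\leftarrow X_{:,V}+(\widehat Y-XG_B)_{:,V}((G_B)_{V,V})^{-1}.
\end{align*}

Let $P^A_U$ and $P^B_V$ be the orthogonal projectors onto the ranges of $A_{:,U}$ and $B_{V,:}^T$. Since $C=A^TZ^*B^T$, induction gives $Y^{(\nu)}=(Z^*+H^{(\nu)})B^T$ and $Z^{(\nu)}=Z^*+E^{(\nu)}$, where $H^{(0)}=E^{(0)}=-Z^*$ and
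\begin{equation}\label{eq:err}
H^{(\nu+1)}=(I-P_U^A)H^{(\nu)},\qquad E^{(\nu+1)}=E^{(\nu)}(I-P^B_V)+H^{(\nu+1)}P^B_V .
\end{equation}

\subsection{The index sets}
For integers $a,b$, let $\Sp[a,b]$ be the span of those $N_j$ with $a\le j\le b$ and $1\le j\le n$. Let $P[a,b]$ be the orthogonal projector of $\Sp$ onto it.

\begin{definition}
The blocks of size $\tau$ are the $n+\tau-1$ sets $\{a,\dots,a+\tau-1\}\cap\{1,\dots,n\}$ with $2-\tau\le a\le n$, counted with repetition. We put
\[
\Sigma_\tau=\sum_{a\in\mathbb Z}P[a,a+\tau-1],\qquad \gamma_\tau=\lambda_{\min}(\Sigma_\tau).
\]
\end{definition}

Unless stated otherwise, $U$ and $V$ in \eqref{eq:arbk} are independent, uniformly random blocks of size $\tau$.

Consider the summation map from the orthogonal direct sum of the block spaces onto $\Sp$. Its product with its adjoint is $\Sigma_\tau$. Hence $1/\gamma_\tau$ is the least constant $K$ such that every $s\in\Sp$ splits over the blocks as $s=\sum_Us_U$ with $\sum_U\|s_U\|^2\le K\|s\|^2$. By \eqref{eq:mz}, passing to the discrete norm changes $K$ by a factor of at most $\chi$. Thus
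\begin{equation}\label{eq:disc}
\sum_UP^A_U\succeq(\gamma_\tau/\chi)I\quad\text{on the range of }A .
\end{equation}

\section{Convergence analysis of the ARBK method}\label{sec:conv}
We first prove the decay estimate and then deduce the convergence rate. The knots are distinct until Section \ref{sec:rate}.

\subsection{Correlations between knots}
For $s\in\Sp$, let $J_l(s)$ be $(-1)^k$ times the jump of $s^{(k-1)}$ at $t_l$. Integration by parts gives
\begin{equation}\label{eq:parts}
\langle s,g^{(k)}\rangle=\sum_lJ_l(s)\,g(t_l)\qquad(g\in H^k_{\rm loc}(\R)).
\end{equation}
By a dimension count, the vectors $(J_l(s))_l$ are exactly those that annihilate the knot values of all polynomials of degree less than $k$. Define $e_l\in\Sp$ by $\langle s,e_l\rangle=J_l(s)$, and put
\[
\rho(i,j)=\frac{|\langle e_i,e_j\rangle|}{\|e_i\|\,\|e_j\|}\le1 .
\]
This number is unchanged by affine changes of the variable.

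\begin{lemma}\label{lem:tp}
If $i\le l\le j$, then $\rho(i,j)\le\rho(i,l)\rho(l,j)$.
\end{lemma}

\begin{proof}
For a matrix $M$, write $M^\pm=((-1)^{a+b}M_{ab})$. The Gram matrix $G$ of the B-splines is totally nonnegative, and hence so is $(G^{-1})^\pm$ \cite{Ka}. Let $W$ map B-spline coefficients to the jumps of $s^{(k-1)}$. By the differentiation formula, $W$ is a product of bidiagonal matrices with positive diagonal and negative subdiagonal. So $W^\pm$ is totally nonnegative.

The Gram matrix of the $e_l$ is $WG^{-1}W^T$, and $(WG^{-1}W^T)^\pm$ is totally nonnegative by the Cauchy--Binet formula. For $i<l<j$, its minor with rows $i,l$ and columns $l,j$ gives the claim. The other cases are trivial.
\end{proof}

All our bounds on $\rho$ come from a two-point test in the manner of Pick's theorem.

\begin{lemma}\label{lem:pick}
Let $a_i,a_j\ge0$ and $\eta>0$. Suppose that for all real $\alpha,\beta$, the spline $s=\alpha e_i+\beta e_j$ satisfies
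\[
\alpha a_iJ_i(s)+\beta a_jJ_j(s)\ge-\eta\|s\|^2 .
\]
Then $\rho(i,j)\le2\big((a_i+\eta)/(a_j+\eta)\big)^{1/2}$.
\end{lemma}

\begin{proof}
The quadratic form
\[
(a_i+\eta)\|e_i\|^2\alpha^2+(a_i+a_j+2\eta)\langle e_i,e_j\rangle\alpha\beta+(a_j+\eta)\|e_j\|^2\beta^2
\]
is nonnegative, so its discriminant is not positive.
\end{proof}

The first application shows that a very tight cluster of knots suppresses correlation.

\begin{lemma}\label{lem:cluster}
Let $k\ge3$. If $k$ knots other than $t_i,t_j$ lie within distance $2k^{-4}|t_j-t_i|$ of $t_i$, then $\rho(i,j)\le10k^{-1/4}$.
\end{lemma}

\begin{proof}
Normalize so that $t_i=0$ and $|t_j|=1$, and put $\ell=2k^{-4}$. Let $s=\alpha e_i+\beta e_j$. By \eqref{eq:parts} and the sentence after it, $s$ has a $k$-fold primitive $g$ with $g(t_i)=\alpha$, $g(t_j)=\beta$, and $g=0$ at all other knots. The function
\[
f(z)=\big(1+\sqrt{1+k^2z^2}\big)^{-1}
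\]
is holomorphic off the rays $\pm\ii[1/k,\infty)$, where it satisfies $|f|\le1$ and $\re f\ge0$. By \eqref{eq:parts},
\begin{equation}\label{eq:form}
\langle s,(fg)^{(k)}\rangle=\alpha f(t_i)J_i(s)+\beta f(t_j)J_j(s).
\end{equation}
Write $g=g_0+g_1$, where $g_1$ is the Taylor polynomial of $g$ at $0$ of degree $k-1$.

\emph{The contribution of $g_0$ is nonnegative.} For real $\xi\ne0$, put $h=g_0/(x-\ii\xi)$. Then $s=(x-\ii\xi)h^{(k)}+kh^{(k-1)}$ and $h^{(k-1)}(0)=0$. For $b>0$ beyond the support of $s$,
\[
\re\int_0^b s\,\overline{h^{(k)}}\,dx=\int_0^bx|h^{(k)}|^2dx+\frac k2|h^{(k-1)}(b)|^2\ge0 .
\]
For $x>0$, the Poisson formula gives $f(x)=\pi^{-1}\int\re f(\ii\xi+0)\,\re(x-\ii\xi)^{-1}d\xi$. We integrate the last inequality against $\re f(\ii\xi+0)\ge0$. The interchanges are justified because, on $(0,b)$, we have $h^{(k)}=O(|x-\ii\xi|^{-1})$, and $\re h^{(k)}=O(\xi^{-2})$ for large $|\xi|$. This gives $\int_0^\infty s\,(fg_0)^{(k)}\ge0$. The negative half-line is treated by reflection.

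\emph{The contribution of $g_1$ is small.} By Rolle's theorem, each of $g,\dots,g^{(k-1)}$ has a zero in $[-\ell,\ell]$. Hence $|g^{(k-r)}(0)|\le(2\ell)^{r-1/2}\|s\|$ for $1\le r\le k$. For $y\ge1/k$ we have $2k\ell/y\le1/2$, so
\[
k!\,|g_1(\pm\ii y)|\le\sum_{r=1}^kk^r(2\ell)^{r-1/2}y^{k-r}\|s\|\le2k\sqrt{2\ell}\,y^{k-1}\|s\| .
\]
In Cauchy's formula for $(fg_1)^{(k)}(x)$, move the contour onto the two sides of the two rays. The $L^2(dx)$ norm of $|x\mp\ii y|^{-k-1}$ is at most $\sqrt\pi\,y^{-k-1/2}$. Therefore
\[
\|(fg_1)^{(k)}\|\le\frac2\pi\int_{1/k}^\infty2k\sqrt{2\pi\ell}\,y^{-3/2}dy\ \|s\|\le10k^{-1/2}\|s\| .
\]

So \eqref{eq:form} is at least $-10k^{-1/2}\|s\|^2$. Since $f(t_i)=1/2$ and $f(t_j)\le1/k$, Lemma \ref{lem:pick}, with $i$ and $j$ exchanged, gives the claim.
\end{proof}

\subsection{Splines as rational functions}
From now on, $\mu=2k-1$.

\begin{lemma}\label{lem:iso}
Up to a constant factor, the map $s\mapsto R_s(z)=\sum_lJ_l(s)/(z-t_l)$ is an isometry from the complexification of $\Sp$ into $L^2(\C,|y|^\mu dx\,dy)$. Its range consists of all meromorphic functions in that space whose only poles are simple poles at knots.
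\end{lemma}

\begin{proof}
Put $a(\xi)=\sum_lJ_l(s)e^{-\ii\xi t_l}$, so that $|a(\xi)|=|\xi|^k|\hat s(\xi)|$. For $y>0$ we have $R_s(z)=-\ii\int_0^\infty a(\xi)e^{\ii\xi z}d\xi$. A similar formula with $\xi<0$ holds for $y<0$. Plancherel's theorem and $\int_0^\infty y^\mu e^{-2|\xi|y}dy=\mu!\,(2|\xi|)^{-2k}$ give the isometry.

Conversely, let $R$ be a meromorphic function as described. The mean value inequality on the disk of radius $|y|/2$ about $z$ gives $|R(z)|=O(|y|^{-k-1/2})$. On the circle $|z|=r$ we have $|1-z^2/r^2|=2|y|/r$. The maximum principle for $(1-z^2/r^2)^{k+1}R(z)\prod_l(z-t_l)$ now shows that the entire function $R(z)\prod_l(z-t_l)$ has polynomial growth. So $R$ is rational, and $R(z)=O(z^{-k-1})$ at infinity. Its residues therefore annihilate the polynomials of degree less than $k$, and $R=R_s$ for some $s$.
\end{proof}

Let $T$ be a set of knot indices with $2|T|>\mu$. Put
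\[
\Pi(z)=\prod_{l\in T}(z-t_l),\qquad Q(z)=\log|\Pi(z)|^2-\mu\log|y| ,
\]
with $Q=+\infty$ on $\R$. Since $\mu>2$, the function $Q$ is continuous with values in $(-\infty,+\infty]$. It has a subharmonic minorant of the form $(|T|-\mu/2)\log(1+|z|^2)-\text{const}$. Every subharmonic minorant $v$ is bounded by the circular means of $Q$, that is,
\begin{equation}\label{eq:mean}
v(z)\le2\sum_{l\in T}\log\max\{r,|z-t_l|\}-\mu\log(r/2)\qquad(r>|y|).
\end{equation}
Hence $Q$ has a largest subharmonic minorant $\widehat Q$ on $\C$. It is even in $y$, and
\begin{equation}\label{eq:growth}
\widehat Q(z)=(2|T|-\mu)\log|z|+O(1)\qquad(z\to\infty).
\end{equation}

We use the following standard facts about the obstacle problem \cite{Ca}. The function $\widehat Q$ is harmonic on the open set $\{\widehat Q<Q\}$, which contains $\R$. It is locally $C^{1,1}$ where $Q$ is smooth. Almost everywhere on the \emph{contact set} $\{\widehat Q=Q\}$, we have $\Delta\widehat Q=\Delta Q=\mu/y^2$.

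We also use H\"ormander's estimate \cite{Ho} in the following form. Let $v$ be subharmonic on $\C$, and smooth with $\Delta v>0$ on an open set $O$. For each $h\in C_c^\infty(O)$ there is $\psi$ with $\bar\partial\psi=h$ and
\begin{equation}\label{eq:horm}
\int_\C|\psi|^2e^{-v}\le4\int_O|h|^2e^{-v}/\Delta v .
\end{equation}
This follows from the version for smooth weights by approximating $v$ from above with smooth strictly subharmonic functions and taking a weak limit.

Call a bounded function $f\in C^\infty(\C)$ \emph{admissible for $O$} if $\re f\ge0$ and $\bar\partial f$ has compact support in $O$.

\begin{lemma}\label{lem:horm}
Let $O$ be an open subset of the contact set, let $f$ be admissible for $O$, and let $|y\,\bar\partial f|\le b$ with $b>0$. Then, for $i,j\notin T$,
\[
\rho(i,j)\le2\left(\frac{\re f(t_i)+2b/\sqrt\mu}{\re f(t_j)+2b/\sqrt\mu}\right)^{1/2}.
\]
\end{lemma}

\begin{proof}
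Normalize the measure $|y|^\mu dx\,dy$ so that $s\mapsto R_s$ is an isometry, and let $s=\alpha e_i+\beta e_j$. Apply \eqref{eq:horm} with $v=\widehat Q$ and $h=\Pi R_s\bar\partial f$. We have $e^{-\widehat Q}\ge|y|^\mu/|\Pi|^2$, with equality on $O$. Hence $\|\psi/\Pi\|\le2b\mu^{-1/2}\|s\|$.

The function $fR_s-\psi/\Pi$ is meromorphic, has only simple poles at knots, and has finite norm. By Lemma \ref{lem:iso} it equals $R_{\tilde s}$ for some $\tilde s$. Since $i,j\notin T$, its residues satisfy $J_l(\tilde s)=f(t_l)J_l(s)$ for $l=i,j$. Therefore
\begin{align*}
\alpha\re f(t_i)J_i(s)+\beta\re f(t_j)J_j(s)&=\re\langle\tilde s,s\rangle\\
&=\re\langle fR_s,R_s\rangle-\re\langle\psi/\Pi,R_s\rangle\ge-\frac{2b}{\sqrt\mu}\|s\|^2 .
\end{align*}
Now apply Lemma \ref{lem:pick}.
\end{proof}

\subsection{The contact set}
Let $D$ be the part of the contact set in the upper half-plane, and put $D(y)=\{x:x+\ii y\in D\}$. The next lemma describes $D$ for an arbitrary position of the knots. Its part (c) is in the spirit of the results on quadrature domains in \cite{GS}.

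\begin{lemma}\label{lem:D}
\begin{itemize}
\item[(a)] $\int_0^\infty|D(y)|\,y^{-2}dy=\pi(2|T|/\mu-1)$.
\item[(b)] Each $D(y)$ lies in the convex hull of $\{t_l:l\in T\}$.
\item[(c)] The sets $D(y)$ increase with $y$.
\item[(d)] If $\eta>0$, $a,b\in D(y_0)$ and $0<b-a\le y_0\eta^2/(1+2\eta)^2$, then $[a,b]\subset D((1+\eta)y_0)$.
\item[(e)] If $x\in D(y)$ and $d\ge1$, then at least $\frac\mu2(1-\frac1{2d})$ of the knots $t_l$, $l\in T$, lie within distance $4^dy$ of $x$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) By \eqref{eq:growth}, the total mass of $\Delta\widehat Q$ is $2\pi(2|T|-\mu)$. Half of it lies on $D$, with density $\mu/y^2$.

(b) Let $a>\max_{l\in T}t_l$. On the half-plane $x\ge a$, the function $\widehat Q-\log|\Pi|^2+\mu\log|z-a|$ is subharmonic and bounded above. It is nonpositive on the boundary line, and hence throughout. For $x>a$ we have $|z-a|>|y|$, so $\widehat Q<Q$ there. The left side is symmetric.

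(c) Put $w=Q-\widehat Q\ge0$ and $c=\Pi'/\Pi-\partial\widehat Q$. In the upper half-plane,
\[
\partial w=c+\frac{\ii\mu}{2y}.
\]
The function $c$ is continuous there and holomorphic off $D$. On $D$ we have $\nabla w=0$, so $c=-\ii\mu/(2y)$.

By \eqref{eq:growth}, $\widehat Q$ differs by a constant from the logarithmic potential of $\Delta\widehat Q/(2\pi)$. Hence
\[
\partial\widehat Q(z)=\frac1{4\pi}\int_\C\frac{\Delta\widehat Q(\zeta)}{z-\zeta}.
\]
By (b), the density is $O((1+|\zeta|)^{-2})$ and is supported in a vertical strip. So the region $|\zeta-z|<|z|/2$ contributes $O(|z|^{-2}\log|z|)$. Dominated convergence on the remaining region gives
\[
zc(z)\to|T|-(|T|-\mu/2)=\mu/2\qquad(z\to\infty).
\]

On $\{y>0\}\setminus D$, the function $\im c$ is harmonic. It is negative on $D$ and tends to $0$ at infinity. Its upper limit on $\R$ is nonpositive, because $\partial\widehat Q$ is real there. By the strong maximum principle, $\im c<0$ in the whole upper half-plane.

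It follows that $h=\im(z-\mu/(2c))$ is continuous in the upper half-plane, harmonic off $D$, and zero on $D$. Moreover $h\le y$ and $h=o(|z|)$. The Phragm\'en--Lindel\"of principle, applied to the subharmonic function $\max\{h,0\}$, gives $h\le0$. This inequality is equivalent to $|c+\ii\mu/(4y)|\le\mu/(4y)$, that is, to $|\partial w-\ii\mu/(4y)|\le\mu/(4y)$. Thus
\begin{equation}\label{eq:grad}
\partial_yw\le0,\qquad|\nabla w|\le\mu/y .
\end{equation}
Since $w\ge0$, the first inequality proves (c).

(d) Put $y_1=(1+\eta)y_0$ and $y_2=(1+2\eta)y_0$. On the rectangle $[a,b]\times[y_0,y_2]$, consider
\[
v=w-\mu(y-y_1)^2/(2y_2^2).
\]
This function is subharmonic where $w>0$, and nonpositive where $w=0$. By (c), $w=0$ on the vertical sides. On the horizontal sides, \eqref{eq:grad} gives $w\le\mu(b-a)/(2y_0)$, so $v\le0$ there by hypothesis. Hence $v\le0$ on the rectangle, and $w=0$ at height $y_1$.

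(e) Apply \eqref{eq:mean} to $\widehat Q(z)=Q(z)$ with $r=4^dy$. If $n_0$ is the number of $l\in T$ with $|z-t_l|<r$, we obtain $\mu\log(r/(2y))\le2n_0\log(r/y)$. This is the claim.
\end{proof}

The area in (a) is converted into growth of an admissible function as follows.

\begin{lemma}\label{lem:comb}
Let $I_1,\dots,I_r$ be disjoint open subintervals of $(0,1)$, where $r\ge1$, and let $h_1,\dots,h_r>0$. Put
\[
O=\bigcup_l\{x\in I_l,\ |y|>h_l\},\qquad \mathcal A=\sum_l|I_l|/h_l .
\]
Then there is $f$, admissible for $O$, with $0<\re f(0)\le e^{4-\pi\mathcal A/2}\re f(1)$.
\end{lemma}

\begin{proof}
Choose closed intervals $I_l'\subset I_l$ and heights $h_l'>h_l$ with $\sum_l|I_l'|/h_l'\ge\mathcal A-1/4$. Let $\Omega$ be the complement of the closed half-strips $\{x\in I'_l,\ |y|\ge h'_l\}$. It is simply connected and symmetric about $\R$. So there is a conformal map $\Phi$ of $\Omega$ onto $\{|\im\zeta|<\pi/2\}$ that is real and increasing on $\R$.

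Let $\mathcal R$ be the part of this strip with $\Phi(0)-\pi/2<\re\zeta<\Phi(1)+\pi/2$. Fix $x\in I_l'$. The image of each half of the segment $\{x+\ii y:|y|<h_l'\}$ starts at $\Phi(x)$ and leaves every compact subset of the strip. It therefore has length at least $\pi/2$ inside $\mathcal R$. The Cauchy--Schwarz inequality gives
\[
\frac{\pi^2}{2h_l'}\le\int_{-h_l'}^{h_l'}\mathbf 1_{\mathcal R}(\Phi)\,|\Phi'|^2dy .
\]
Integrating in $x$ and comparing with the area of $\mathcal R$, we obtain
\[
\Phi(1)-\Phi(0)\ge\frac\pi2\Big(\mathcal A-\frac14\Big)-\pi>\frac\pi2\mathcal A-4 .
\]

Fix $a\in I_1'$. For small $\theta>0$, put
\[
f_0=\Big(\frac{e^\Phi}{1+\theta e^\Phi}\Big)^{1-\theta}\big((z-a)^2+h_1'^2\big)^{-\theta/2}.
\]
This function is holomorphic on $\Omega$, has nonnegative real part, and tends to $0$ at infinity. For small $\theta$ it satisfies $0<f_0(0)<e^{4-\pi\mathcal A/2}f_0(1)$.

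The compact set $K=(\C\cup\{\infty\})\setminus O$ has finitely many complementary components. By Mergelyan's theorem for such sets \cite[Chapter II]{Ga}, every function continuous on $K$ and holomorphic in its interior is a uniform limit on $K$ of rational functions with poles off $K$. Approximate $f_0$ in this way and add a small positive constant. The result has positive real part on a neighborhood of $K$ and keeps the strict inequality. Multiply it by a smooth cutoff with values in $[0,1]$ that equals $1$ near $K$ and is supported in that neighborhood.
\end{proof}

\subsection{The decay estimate}

\begin{theorem}\label{thm:decay}
For every $\eps\in(0,1)$ there are $C_\eps$ and $k_0$ such that, for all $k\ge k_0$, all sequences of distinct knots, and all $i,j$,
\[
\rho(i,j)\le C_\eps\exp\Big(-(1-\eps)\frac{\pi^2}{4k}|i-j|\Big).
\]
\end{theorem}

\begin{proof}
We first fix constants that depend only on $\eps$. Choose an integer $d\ge2$ with $(1-1/d)(1+1/d)^{-2}\ge1-\eps/2$. Choose an integer $M$ with $(1-\eps/2)\pi M>10$ and
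\[
3e^{10}e^{-(1-\eps/2)\pi^2M/4}\le\rho_0:=e^{-(1-\eps)\pi^2M/4}.
\]
Choose $\Gamma>3$ with $4((4^d+4)/\Gamma)^{1/2}\le\rho_0$, and put $\delta=1/(2\Gamma)$. Below, ``large $k$'' means large in terms of these constants only.

By Lemma \ref{lem:tp}, it suffices to prove $\rho(i,j)\le\rho_0$ when $j=i+Mk$, and then $C_\eps=1/\rho_0$ works. Normalize so that $t_i=0$ and $t_j=1$. Let $T$ consist of the indices strictly between $i$ and $j$ that are not divisible by $d$. Then $|T|\ge(1-1/d)Mk-2>\mu/2$, and Lemma \ref{lem:D}(a) gives
\begin{equation}\label{eq:area}
\mathcal A_D:=\int_0^\infty|D(y)|\,y^{-2}dy\ge\pi\big((1-1/d)M-2\big).
\end{equation}
Among $N$ consecutive indices, at most $(1-1/d)N+1$ belong to $T$. So for large $k$, Lemma \ref{lem:D}(e) has the following consequence.
\begin{itemize}
\item[$(*)$] If $x\in D(y)$, then at least $k+1$ consecutive knots in $(0,1)$ lie within distance $4^dy$ of $x$. At least one of them has its index outside $T$.
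\end{itemize}
Put $y_*=4^{-d}k^{-4}/2$. We distinguish three cases.

\emph{Case 1: $D(y_*)$ is nonempty.} By $(*)$, some knot $t_l\in(0,1)$ has $k$ other knots of $(0,1)$ within distance $k^{-4}$. One of $t_i,t_j$ is at distance at least $1/2$ from $t_l$. Lemmas \ref{lem:tp} and \ref{lem:cluster} give $\rho(i,j)\le10k^{-1/4}\le\rho_0$ for large $k$.

\emph{Case 2: $D(y_*)$ is empty and $\int_0^\delta|D(y)|y^{-2}dy>1$.} For large $k$ we have $\log(\delta/y_*)\le5\log k$. So there is a height $h\le\delta$ with $|D(h)|\ge h/(5\log k)$.

Partition $\R$ into intervals of length $h/9$. There are fewer than $Mk$ knots in $(0,1)$, so by $(*)$ at most $C_1=M(18\cdot4^d+3)$ of these intervals meet $D(h)$. Hence there are $a_1,a_2\in D(h)$ whose distance $\ell=a_2-a_1$ satisfies
\[
\frac{h}{5C_1\log k}\le\ell\le\frac h9 .
\]
By Lemma \ref{lem:D}(c),(d), the set $O=\{a_1<x<a_2,\ |y|>2h\}$ lies in the contact set.

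Put $a=(a_1+a_2)/2$ and
\[
\varphi(z)=\Big(\frac{(z-a)^2+9h^2}{(z-a)^2+\Gamma^2h^2}\Big)^{1/2}.
\]
This function is holomorphic with positive real part off the segments $a\pm\ii[3h,\Gamma h]$. Let $f$ be $\varphi/(1+\varphi)$ times a smooth cutoff with values in $[0,1]$. The cutoff vanishes within distance $\ell/8$ of the segments, equals $1$ beyond distance $\ell/4$, and has gradient at most $10/\ell$. Then $f$ is admissible for $O$, and
\[
|y\,\bar\partial f|\le10(\Gamma+1)h/\ell\le50(\Gamma+1)C_1\log k=o(\sqrt\mu).
\]

By $(*)$, there is $l\notin T$ with $i<l<j$ and $|t_l-a|\le(4^d+1)h$. At this knot, $f(t_l)\le(4^d+4)/\Gamma$. One of $t_i,t_j$ is at distance at least $1/2\ge\Gamma h$ from $a$, and there $f\ge1/3$. Lemmas \ref{lem:tp} and \ref{lem:horm} give $\rho(i,j)\le\rho_0$ for large $k$.

\emph{Case 3: $\int_0^\delta|D(y)|y^{-2}dy\le1$.} Put $y_r=\delta(1+1/d)^r$, and let $r_0$ be the first index with $y_{r_0}\ge1$. The sets $D(y)\subset[0,1]$ increase with $y$, so
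\[
\sum_{r=1}^{r_0}|D(y_r)|\Big(\frac1{y_{r-1}}-\frac1{y_r}\Big)\ge\mathcal A_D-2 .
\]
By Lemma \ref{lem:D}(d), each gap of $D(y_r)$ of length at most $\delta/(d+2)^2$ is contained in $D(y_{r+1})$. So $D(y_r)$ is covered by at most $1+(d+2)^2/\delta$ intervals contained in $D(y_{r+1})$.

Divide $[0,1]$ into equal cells of length at most $\delta/(2+2(d+2)^2/\delta)$, using a grid that depends only on $\eps$. The cells contained in $D(y_{r+1})$ then have total length at least $|D(y_r)|-\delta$. Give each cell $I$ the least height $h_I\in\{y_2,\dots,y_{r_0+1}\}$ with $I\subset D(h_I)$, and discard the cells that have none. Then
\begin{align*}
\mathcal A=\sum_I\frac{|I|}{h_I}&\ge\sum_{r=1}^{r_0}\big(|D(y_r)|-\delta\big)\Big(\frac1{y_{r+1}}-\frac1{y_{r+2}}\Big)\\
&\ge\frac{\mathcal A_D-3}{(1+1/d)^2}\ge(1-\eps/2)\pi M-10 ,
\end{align*}
where the last step uses \eqref{eq:area}.

The open cells and their heights define a set $O$ as in Lemma \ref{lem:comb}, and $O$ lies in the contact set. Only finitely many such sets can occur, and the list of them depends only on $\eps$. Fix a function $f$ from Lemma \ref{lem:comb} for each. Over this finite list, $|y\bar\partial f|$ is bounded and $\re f(0)$ is bounded away from zero. So for large $k$, Lemma \ref{lem:horm} gives
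\[
\rho(i,j)\le3e^{2-\pi\mathcal A/4}\le\rho_0 .
\]
\end{proof}

\subsection{The convergence rate}\label{sec:rate}
Repeated knots are now allowed. For $l\ge0$ and $1\le a,b\le n$, choose unit vectors
\[
u_a^l\in\Sp[a,a+l]\ominus\Sp[a+1,a+l],\qquad v_b^l\in\Sp[b-l,b]\ominus\Sp[b-l,b-1].
\]
With $\Sigma_0=0$, the difference $\Sigma_{l+1}-\Sigma_l$ can be grouped in two ways:
\begin{equation}\label{eq:Psi}
\Psi_l:=\Sigma_{l+1}-\Sigma_l=\sum_au_a^l\otimes u_a^l=\sum_bv_b^l\otimes v_b^l .
\end{equation}
For $1\le l<n$, put $r_l=\max_{a\le n-l}|\langle u_a^l,v_{a+l}^l\rangle|$. The next lemma is a form of the Szeg\H{o} recursion \cite{Si}.

\begin{lemma}\label{lem:frame}
Let $p_l=\prod_{l<j<n}(1-r_j)/(1+r_j)$. Then $p_lI\preceq\Psi_l\preceq p_l^{-1}I$.
\end{lemma}

\begin{proof}
For $l\ge n-1$, the $v_b^l$ form an orthonormal basis, so $\Psi_l=I$.

Let $1\le l<n$. Write $2\Psi_{l-1}$ and $2\Psi_l$ as the sum of the two expressions in \eqref{eq:Psi}. The terms with $a+l>n$ or $b-l<1$ are the same in both. Pair the remaining terms by $b=a+l$.

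The four vectors $u_a^{l-1},v_b^{l-1},u_a^l,v_b^l$ lie in the plane $\Sp[a,b]\ominus\Sp[a+1,b-1]$, with $u_a^l\perp v_b^{l-1}$ and $v_b^l\perp u_a^{l-1}$. On this plane, the operator $K=u_a^l\otimes u_a^l+v_b^l\otimes v_b^l$ has eigenvalues $1\pm|\langle u_a^l,v_b^l\rangle|$, and the corresponding operator for $l-1$ is $2I-K$. Summing over the pairs gives
\[
\frac{1-r_l}{1+r_l}\Psi_l\preceq\Psi_{l-1}\preceq\frac{1+r_l}{1-r_l}\Psi_l .
\]
The claim follows by downward induction on $l$.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $\eps\in(0,1)$ and $k\ge k_0(\eps)$. The following hold for every knot sequence.
\begin{itemize}
\item[(a)] $\gamma_\tau\ge\tau-(1+\eps)L_k$ for all $\tau\ge1$.
\item[(b)] If $\tau\ge(1+\eps)L_k$, then $v_1^{\tau-1},\dots,v_n^{\tau-1}$ is a basis of $\Sp$ whose Gram matrix has condition number at most $1+k^{-\eps/2}$. Each member is a combination of at most $\tau$ consecutive B-splines.
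\end{itemize}
\end{theorem}

\begin{proof}
Suppose first that the knots are distinct. Regard $\Sp[a,a+l]$ as the spline space on $t_a,\dots,t_{a+l+k}$. The jumps at its two end knots are proportional to the coefficients of $N_a$ and $N_{a+l}$. So their representers are multiples of $u_a^l$ and $v_{a+l}^l$. Theorem \ref{thm:decay}, with $\eps/8$ in place of $\eps$, gives
\[
r_l\le C_{\eps/8}\,e^{-\lambda l},\qquad\lambda=(1-\eps/8)\frac{\pi^2}{4k}.
\]
B-splines depend continuously in $L^2$ on their knots, so the bound also holds for repeated knots. Consequently, for some $C=C(\eps)$,
\[
1-p_l\le\min\Big\{1,\ 2\sum_{j>l}r_j\Big\}\le\min\{1,\ Cke^{-\lambda l}\}.
\]
Since $\Sigma_\tau=\sum_{l<\tau}\Psi_l$, Lemma \ref{lem:frame} gives, for large $k$,
\[
\tau-\gamma_\tau\le\sum_{l\ge0}\min\{1,Cke^{-\lambda l}\}\le1+\frac{1+\log(Ck)}{\lambda}\le(1+\eps)L_k .
\]

For (b), we have $1-p_{\tau-1}=O(k^{-3\eps/4})$. By \eqref{eq:Psi}, the Gram matrix has the same eigenvalues as $\Psi_{\tau-1}$. Its condition number is therefore at most $p_{\tau-1}^{-2}$.
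\end{proof}

The two directions of ARBK are now combined as in \cite{WZT}.

\begin{theorem}\label{thm:arbk}
Let $\eps\in(0,1)$, $k\ge k_0(\eps)$ and $\tau>(1+\eps)L_k$. For arbitrary knots in both directions, data sites satisfying \eqref{eq:mz}, and any $F$, the iterates \eqref{eq:arbk} obey
\[
\mathbb E\|Z^{(\nu)}-Z^*\|_F^2\le(1+\beta\nu)(1-\gamma)^\nu\|Z^*\|_F^2,
\]
where
\[
\gamma=\frac{\tau-(1+\eps)L_k}{\chi\,(\max\{n,p\}+\tau-1)},\qquad\beta=\frac{\tau+k-1}{p+\tau-1}.
\]
\end{theorem}

\begin{proof}
By \eqref{eq:disc} and Theorem \ref{thm:upper}, we have $\mathbb EP_U^A\succeq\gamma I$ on the range of $A$, and $\mathbb EP^B_V\succeq\gamma I$ on the range of $B^T$. These ranges contain the columns of $H^{(\nu)}$ and the rows of $E^{(\nu)}$, respectively. Hence $\mathbb E\|H^{(\nu)}\|_F^2\le(1-\gamma)^\nu\|Z^*\|_F^2$.

At each data site, at most $k$ consecutive B-splines are nonzero. So each site lies in the support of at most $\tau+k-1$ blocks, and $\mathbb EP^B_V\preceq\beta I$. The two terms of $E^{(\nu+1)}$ in \eqref{eq:err} are orthogonal, which gives
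\[
\mathbb E\|E^{(\nu+1)}\|_F^2\le(1-\gamma)\,\mathbb E\|E^{(\nu)}\|_F^2+\beta(1-\gamma)^{\nu+1}\|Z^*\|_F^2 .
\]
Induction on $\nu$ completes the proof.
\end{proof}

\begin{remark}\rm
Take $n=p$, $\tau=\lceil2L_k\rceil$ and $\eps=1/2$, and call $(n+\tau-1)/\tau$ steps a sweep. After $j$ sweeps, the relative mean square error is at most $(1+2j)e^{-j/(4\chi)}$. This bound involves neither the order, nor the knots, nor the singular values of $A$ and $B$.
\end{remark}

\begin{remark}\rm
For each fixed $k$, the results of \cite{dB,DMS} give geometric decay of $r_l$, uniformly in the knots. Lemma \ref{lem:frame} then bounds $\tau-\gamma_\tau$ for the finitely many orders not covered above. Hence $\gamma_\tau\ge\tau-Ck\log k$ for all $k\ge2$, with an absolute constant $C$.
\end{remark}

\section{Sharpness of the block size}\label{sec:sharp}
In this section $t_j=j$. For $s=\sum_jc_jN_j$ with real coefficients, put
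\[
\phi_s(t)=\sum_j(-1)^jc_je^{\ii jt},\qquad\Lambda(s)=\phi_s(0).
\]
The Gram matrix is Toeplitz, and by \cite{Sc},
\begin{equation}\label{eq:symbol}
\|s\|^2=\frac1{2\pi}\int_{-\pi}^\pi|\phi_s|^2\sigma\,dt,\qquad\sigma(t)=\sum_{l\in\mathbb Z}\Big(\frac{2\cos(t/2)}{(2l+1)\pi+t}\Big)^{2k}.
\end{equation}
Here $\sigma$ is a trigonometric polynomial of degree $k-1$. Put $\sigma_0=\sigma(0)$ and $g=\log(\sigma/\sigma_0)$. Then
\begin{equation}\label{eq:g}
-1\le g(t)\le k|t|\quad(|t|\le\pi),\qquad g(t)\ge-1+\frac{2k|t|}\pi-\frac{kt^2}2\quad(|t|\le1).
\end{equation}
To see this, write $b(t)=\cos(t/2)/(1-|t|/\pi)$. The largest term in \eqref{eq:symbol}, together with $\sigma_0\le e(2/\pi)^{2k}$, gives $g\ge-1+2k\log b$. Termwise comparison gives $g\le2k\log b$. Finally, $1\le b\le e^{|t|/2}$ for $|t|\le\pi$, and $\log b\ge|t|/\pi-t^2/4$ for $|t|\le1$.

Let $K_l$ be the squared norm of $\Lambda$ on the span of $l$ consecutive B-splines, with $K_0=0$. It does not depend on their position.

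\begin{lemma}\label{lem:K}
\begin{itemize}
\item[(a)] The differences $K_{l+1}-K_l$ are nondecreasing and tend to $1/\sigma_0$.
\item[(b)] $\sigma_0K_{k^2+1}\ge1/e$.
\item[(c)] If $\eps\in(0,1)$ and $1\le l\le(1-\eps)L_k$, then $\sigma_0K_l\le e(l+k)\exp(-k^\eps/12)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $l\ge1$, $u=u_1^l$ and $v=v_{l+1}^l$. Then $K_{l+1}-K_l=\Lambda(u)^2=\Lambda(v)^2$. The coefficient vectors of $u$ and $v$ are multiples of the first and last columns of the inverse Gram matrix, which has checkerboard signs. So the signs of $u$ and $v$ can be chosen with $\Lambda(u)=\Lambda(v)>0$ and $r=\langle u,v\rangle\ge0$.

On the plane spanned by $u$ and $v$, the functional $\Lambda$ is then represented by a multiple of $u+v$. This is an eigenvector, with eigenvalue $1+r$, of the operator $K$ in the proof of Lemma \ref{lem:frame}. Hence
\[
K_{l+1}-K_l=\frac{1+r}{1-r}\,(K_l-K_{l-1}).
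\]

To find the limit, let $G_l$ be the Gram matrix of order $l$ and put $z=((-1)^j)_{j\le l}$. As $l\to\infty$, both $\|G_lz-\sigma_0z\|$ and $\|G_l^{-1}\|$ stay bounded. So $K_l=z^TG_l^{-1}z=l/\sigma_0+O(\sqrt l)$.

(b) Choose $s$ with $\phi_s(t)=e^{\ii t}((1+e^{\ii t})/2)^{k^2}$. Then $\Lambda(s)=1$, and by \eqref{eq:g},
\[
\|s\|^2\le\sigma_0\max_te^{k|t|-k^2t^2/4}=e\sigma_0 .
\]

(c) Let $s$ be a unit vector in the span of $l$ consecutive B-splines. The trigonometric polynomial $|\phi_s|^2\sigma$ is nonnegative, has mean $1$, and has degree less than $l+k$. By Fej\'er's inequality it is at most $l+k$. So the even entire function $R(t)=\sigma_0\phi_s(t)\phi_s(-t)$ satisfies $0\le R\le(l+k)e^{-g}$ on $\R$.

Put $t_0=k^{\eps-1}/e$. The function $\xi\mapsto R(\sqrt{\xi^2+t_0^2})$ is entire, of exponential type at most $l$, and bounded on $\R$. The Poisson majorization for such functions \cite[Theorem 6.5.4]{Bo}, at $\xi=\ii t_0$, gives
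\[
\log R(0)\le lt_0+\log(l+k)-\frac{t_0}\pi\int_\R\frac{g(\sqrt{\xi^2+t_0^2})}{\xi^2+t_0^2}\,d\xi .
\]
Use the last bound in \eqref{eq:g} for $|\xi|\le1/2$, and $g\ge-1$ elsewhere. Since $\int_{-1/2}^{1/2}(\xi^2+t_0^2)^{-1/2}d\xi\ge2\log(1/t_0)$, we get
\[
\log R(0)\le1+\log(l+k)+t_0\Big(l-\frac{4k}{\pi^2}\log\frac1{t_0}+\frac k{2\pi}\Big).
\]
By the choice of $t_0$, the last term is at most $-kt_0(4/\pi^2-1/(2\pi))\le-k^\eps/12$. As $R(0)=\sigma_0\Lambda(s)^2$, the claim follows.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $\eps\in(0,1)$ and $k\ge k_0(\eps)$, and let the knots be equispaced.
\begin{itemize}
\item[(a)] For every $\tau\ge1$,
\[
\limsup_{n\to\infty}\gamma_\tau\le\max\{\tau-(1-\eps)L_k,\,0\}+2 .
\]
\end{itemize}
Suppose in addition that $n>k^2$ and $\tau\le(1-\eps)L_k$, and put $\kappa=\exp(k^\eps/13)$.
\begin{itemize}
\item[(b)] If each member of a basis of $\Sp$ is a combination of at most $\tau$ consecutive B-splines, then its Gram matrix has condition number at least $\kappa$.
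\item[(c)] Under \eqref{eq:mz}, there is $F$ for which \eqref{eq:arbk} needs at least $n\kappa/(16\chi)$ steps to halve the error. This holds however the blocks of size at most $\tau$ are selected.
\end{itemize}
\end{theorem}

\begin{proof}
Put $\tau_0=\lfloor(1-\eps)L_k\rfloor$, and let $s_*$ be the normalized representer of $\Lambda$ in $\Sp$. Its projection onto any block of size at most $\tau$ has squared norm at most $K_\tau/K_n$.

(a) We have $\gamma_\tau\le\langle\Sigma_\tau s_*,s_*\rangle\le(n+\tau-1)K_\tau/K_n$, and the right side tends to $\sigma_0K_\tau$. By Lemma \ref{lem:K}(a),(c), for large $k$,
\[
\sigma_0K_\tau\le\sigma_0K_{\tau_0}+\max\{\tau-\tau_0,0\}\le1+\max\{\tau-\tau_0,0\}.
\]

(b) By Lemma \ref{lem:K}(a), $K_n/n$ is nondecreasing. Parts (b) and (c) of that lemma therefore give, for large $k$,
\begin{equation}\label{eq:hidden}
\frac{K_\tau}{K_n}\le\frac{e^2(k^2+1)(\tau+k)}{n}\exp(-k^\eps/12)\le\frac1{n\kappa}.
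\end{equation}
Let $s_1,\dots,s_n$ be the basis. The smallest eigenvalue of its Gram matrix is at most $\sum_j\langle s_j,s_*\rangle^2\le\kappa^{-1}\max_j\|s_j\|^2$. The largest is at least $\max_j\|s_j\|^2$.

(c) Represent $\Lambda$ in the discrete inner product instead. By \eqref{eq:mz} and \eqref{eq:hidden}, this gives a unit vector $a$ in the range of $A$ with $\|P_U^Aa\|^2\le\delta:=\chi/(n\kappa)$ for every block. Take $F=ab^T$, where $b$ is a unit vector in the range of $B^T$. Then $Z^*=F$.

By \eqref{eq:err}, the increments $H^{(j)}-H^{(j+1)}=P_U^AH^{(j)}$ have squared Frobenius norms with sum at most $1$. Hence
\[
\sum_{j<\nu}\|a^T(H^{(j)}-H^{(j+1)})\|\le\sqrt{\nu\delta}.
\]
Also by \eqref{eq:err},
\[
E^{(j+1)}-H^{(j+1)}=\big[(E^{(j)}-H^{(j)})+(H^{(j)}-H^{(j+1)})\big](I-P^B_V).
\]
So $\|a^TH^{(\nu)}\|\ge1-\sqrt{\nu\delta}$ and $\|a^T(E^{(\nu)}-H^{(\nu)})\|\le\sqrt{\nu\delta}$. It follows that $\|E^{(\nu)}\|_F\ge1-2\sqrt{\nu\delta}$, which proves the claim.
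\end{proof}

Theorems \ref{thm:upper}(a) and \ref{thm:lower}(a), together with $\gamma_\tau\ge0$, prove \eqref{eq:main}. They also show that the constant $\pi^2/4$ in Theorem \ref{thm:decay} cannot be increased.

\begin{remark}\rm
Formula \eqref{eq:main} gives the best block size for a given cost model. Suppose that a step costs a constant times $\tau^\alpha$ with $\alpha>1$, as when blocks are treated as dense matrices. Then the worst-case cost per unit of progress, $\tau^\alpha/\gamma_\tau$, is minimized at
\[
\tau=\Big(\frac\alpha{\alpha-1}+o(1)\Big)L_k .
\]
If the cost is linear in $\tau$, as with banded solvers, then blocks of size $\tau>L_k$ attain the fraction $1-L_k/\tau+o(1)$ of the limiting efficiency.
\end{remark}

\section{Conclusions}\label{sec:concl}
For B-spline surface fitting with blocks of consecutive control points, the ARBK method has the critical block size $(4/\pi^2)k\log k$. Above it, the convergence rate is independent of the order and the knots. Below it, no rule for selecting the blocks prevents a superpolynomial slowdown. The underlying statements, Theorems \ref{thm:decay} and \ref{thm:upper}, concern only the spline space. They therefore apply equally to overlapping Schwarz methods for spline mass matrices.

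The threshold is asymptotic in the order, and our proof gives no explicit value of $k_0(\eps)$. It does not identify the best block size for a particular low order such as the cubic case. That question, and the case of data for which $\chi$ in \eqref{eq:mz} is large, remain open.

\begin{thebibliography}{99}
\bibitem{Ah} L. V. Ahlfors, \emph{Conformal Invariants}, McGraw-Hill, 1973.
\bibitem{AC} Y. Ameur and J. Cronvall, \emph{Szeg\H{o} type asymptotics for the reproducing kernel in spaces of full-plane weighted polynomials}, Comm. Math. Phys., 398 (2023).
\bibitem{AHM} Y. Ameur, H. Hedenmalm, and N. Makarov, \emph{Berezin transform in polynomial Bergman spaces}, Comm. Pure Appl. Math., 63 (2010).
\bibitem{BCPS} L. Beir\~ao da Veiga, D. Cho, L. F. Pavarino, and S. Scacchi, \emph{Overlapping Schwarz methods for isogeometric analysis}, SIAM J. Numer. Anal., 50 (2012).
\bibitem{Bo} R. P. Boas, \emph{Entire Functions}, Academic Press, 1954.
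\bibitem{dB} C. de Boor, \emph{The quasi-interpolant as a tool in elementary polynomial spline theory}, in Approximation Theory, Academic Press, 1973.
\bibitem{Ca} L. A. Caffarelli, \emph{The obstacle problem revisited}, J. Fourier Anal. Appl., 4 (1998).
\bibitem{DMS} S. Demko, W. F. Moss, and P. W. Smith, \emph{Decay rates for inverses of band matrices}, Math. Comp., 43 (1984).
\bibitem{DGMSS} M. Donatelli, C. Garoni, C. Manni, S. Serra-Capizzano, and H. Speleers, \emph{Symbol-based multigrid methods for Galerkin B-spline isogeometric analysis}, SIAM J. Numer. Anal., 55 (2017).
\bibitem{Ga} T. W. Gamelin, \emph{Uniform Algebras}, Prentice-Hall, 1969.
\bibitem{GS} B. Gustafsson and M. Sakai, \emph{Properties of some balayage operators, with applications to quadrature domains and moving boundary problems}, Nonlinear Anal., 22 (1994).
\bibitem{HW} H. Hedenmalm and A. Wennman, \emph{Off-spectral analysis of Bergman kernels}, Comm. Math. Phys., 373 (2020).
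\bibitem{Ho} L. H\"ormander, \emph{$L^2$ estimates and existence theorems for the $\bar\partial$ operator}, Acta Math., 113 (1965).
\bibitem{Ka} S. Karlin, \emph{Total Positivity}, Vol. I, Stanford University Press, 1968.
\bibitem{NT} D. Needell and J. A. Tropp, \emph{Paved with good intentions: analysis of a randomized block Kaczmarz method}, Linear Algebra Appl., 441 (2014).
\bibitem{NZZ} D. Needell, R. Zhao, and A. Zouzias, \emph{Randomized block Kaczmarz method with projection for solving least squares}, Linear Algebra Appl., 484 (2015).
\bibitem{NZ} Y.-Q. Niu and B. Zheng, \emph{On global randomized block Kaczmarz algorithm for solving large-scale matrix equations}, arXiv:2204.13920.
\bibitem{PS} M. Passenbrunner and A. Shadrin, \emph{On almost everywhere convergence of orthogonal spline projections with arbitrary knots}, J. Approx. Theory, 180 (2014).
\bibitem{RRG} \'A. P\'e de la Riva, C. Rodrigo, and F. J. Gaspar, \emph{A robust multigrid solver for isogeometric analysis based on multiplicative Schwarz smoothers}, SIAM J. Sci. Comput., 41 (2019).
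\bibitem{SMS} E. Sande, C. Manni, and H. Speleers, \emph{Sharp error estimates for spline approximation: explicit constants, $n$-widths, and eigenfunction convergence}, Math. Models Methods Appl. Sci., 29 (2019).
\bibitem{SS} K. Scherer and A. Yu. Shadrin, \emph{New upper bound for the B-spline basis condition number II}, J. Approx. Theory, 99 (1999).
\bibitem{Sc} I. J. Schoenberg, \emph{Cardinal Spline Interpolation}, SIAM, 1973.
\bibitem{Sh} A. Yu. Shadrin, \emph{The $L_\infty$-norm of the $L_2$-spline projector is bounded independently of the knot sequence: a proof of de Boor's conjecture}, Acta Math., 187 (2001).
\bibitem{Si} B. Simon, \emph{Orthogonal Polynomials on the Unit Circle}, Part 1, AMS, 2005.
\bibitem{WZT} N.-C. Wu, Y. Zhou, and Z. Tian, \emph{On the alternating randomized block Kaczmarz method}, arXiv:2311.00199.
\bibitem{XBL} L. Xing, W. Bao, and W. Li, \emph{Kaczmarz-type method for solving matrix equation $AXB=C$}, arXiv:2305.16684.
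\end{thebibliography}

\end{document}
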